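# General agents contain world models that suffice for planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the world model inside a general agent accurate enough to reproduce that agent's competence? Richens et al. (2025) showed that bounded regret on goals of depth $n$ determines the transition probabilities up to an additive error, but additive accuracy gives no regret bound in return. We strengthen their theorem to an equivalence. Let $\delta<1$ be the agent's failure rate and $L=\ln\frac1{1-\delta}$. In any finite communicating environment with at least one random transition, the policy determines each probability $p$ that is not exponentially small to *relative* error $O(L\ln(e/p)/n)+e^{-\Omega(n)}$. Conversely, a model with small relative error $\epsilon$ suffices to achieve every composite goal of depth $n$ with at least $e^{-Kn\epsilon}$ times the optimal probability, where $K$ is a polynomial in the numbers of states and actions. It follows that the rate $L/n$ is optimal in each such environment, and that an optimal depth-$n$ agent holds enough information to act nearly optimally on goals of depth exponential in $n$.

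## 1 Introduction

A model of the world lets an agent pursue goals it has never practised. Richens et al. (2025) proved that such a model is also unavoidable. They considered agents that achieve every goal of depth $n$ with at least $1-\delta$ times the optimal probability, and recovered the transition function from the policy with additive error $O(1/\sqrt n)$. For $\delta<1/2$, later work obtained $O(\log n/n)$ (Cifuentes, 2026) and $O(1/n)+O(\delta)$ (Lu et al., 2026).

Richens et al. interpret their theorem as an informational equivalence between general policies and world models. An equivalence also needs a way back from the model to a competent policy, and there are two obstacles to this.

The first is that additive accuracy is too weak. Suppose two actions reach a target with probabilities $10^{-6}$ and $10^{-9}$. A model that swaps them has additive error below $10^{-6}$, yet a planner that trusts it attains a thousandth of the optimum on a one-step goal.

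The second is that depth does not limit time. A sub-goal may take arbitrarily many steps, and a composite goal may offer exponentially many alternatives that progress at different speeds. Existing perturbation bounds grow with a time horizon or with the size of the automaton that tracks these alternatives.

We overcome both obstacles and show that

> *in a stochastic environment, a world model with relative error of order $1/n$ is both necessary and sufficient for a fixed regret bound on all goals of depth $n$.*

Section 3 states the two directions and their consequences. Section 4 discusses their meaning and limits, and Section 5 covers related work. The appendices contain the proofs and algorithms.

## 2 Setup

We use the framework of Richens et al. (2025).

### 2.1 Notation

The state and action sets are $\mathbf S$ and $\mathbf A$. We write $N=|\mathbf S|$ and $m=|\mathbf S||\mathbf A|$. A *pair* is an element $z=(s,a)$ of $\mathbf S\times\mathbf A$, and a trajectory is a sequence of pairs $\tau=(z_0,z_1,\dots)$ with $z_t=(s_t,a_t)$. The log-odds of $p\in[0,1]$ are $\operatorname{logit}p=\ln\frac p{1-p}\in[-\infty,\infty]$.

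### 2.2 Environment

An environment is a controlled Markov process with transition function $P_{ss'}(a)$, also written $P(s'\mid z)$ for $z=(s,a)$. We fix an arbitrary initial state $s_0$. Throughout, $N\ge2$ and $|\mathbf A|\ge2$.

**Assumption 1.** The environment is finite, stationary and communicating: each state can be reached from each other state with positive probability.

We call an environment *stochastic* if some transition probability lies strictly between $0$ and $1$. For given $\mathbf S$ and $\mathbf A$ this excludes finitely many environments, which we treat in Appendix A.3.

### 2.3 Goals

**Definition 1 (Goals).** A sub-goal $\varphi$ consists of a set of pairs $\mathbf g$ and one of the operators Now ($\top$), Next ($\bigcirc$) and Eventually ($\Diamond$). A sequential goal $\chi=\langle\varphi_1,\dots,\varphi_k\rangle$ has depth $k$. On a trajectory it defines *checkpoints* $t_0=0$ and

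$$
t_i=\begin{cases}t_{i-1}&\text{if }\varphi_i\text{ uses }\top,\\ t_{i-1}+1&\text{if }\varphi_i\text{ uses }\bigcirc,\\ \inf\{t\ge t_{i-1}:z_t\in\mathbf g_i\}&\text{if }\varphi_i\text{ uses }\Diamond.\end{cases}
$$

We write $\tau\models\chi$ if $t_i<\infty$ and $z_{t_i}\in\mathbf g_i$ for all $1\le i\le k$. A composite goal is a finite disjunction of sequential goals. The set $\boldsymbol\Psi_n$ contains the composite goals whose disjuncts all have depth at most $n$.

This is the recursive temporal-logic formula of Richens et al., written in terms of times.

### 2.4 Agents

Let $V_P^\pi(\psi)$ be the probability that policy $\pi$ achieves $\psi$ in $P$. Let $V_P^*(\psi)$ be its supremum over all history-dependent, possibly randomised, policies.

**Definition 2 (Bounded agent).** A deterministic policy $\pi$, mapping histories and goals to actions, is *$(\delta,n)$-bounded in $P$* if

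$$
V_P^{\pi}(\psi)\ge(1-\delta)V_P^*(\psi)\qquad\text{for all }\psi\in\boldsymbol\Psi_n .
$$

We take $0\le\delta<1$ and write $L=\ln\frac1{1-\delta}$, so $L\approx\delta$ when $\delta$ is small.

### 2.5 World models

A world model is an estimate $\hat P$ of $P$. We measure its *relative error* by

$$
d(P,\hat P)=\max_{s,a,s'}\left|\ln\frac{\hat P_{ss'}(a)}{P_{ss'}(a)}\right|,
$$

with the convention $0/0=1$. This is finite only if $P$ and $\hat P$ agree on which transitions are possible.

## 3 Results

Our first result sharpens Theorem 1 of Richens et al. under the same competence assumption.

**Theorem 1.** Let $P$ be a stochastic environment satisfying Assumption 1, and let $\pi$ be $(\delta,n)$-bounded in $P$. Put $r=\lfloor(n-1)/10\rfloor$ and $\gamma=e^{-r/3}$, and suppose $r\ge4(L+1)$. Algorithm 1 reads the first action of $\pi$ on $O(n|\mathbf S|^2|\mathbf A|)$ goals, without knowing $\delta$. For each $p=P_{ss'}(a)$ it returns an estimate $\hat p$ with the following properties.

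1. $|\hat p-p|\le 2L/r+\gamma$.
2. If $p\in\{0,1\}$, then $\hat p=p$.
3. If $|\operatorname{logit}p|<3r/4$, then

$$
|\operatorname{logit}\hat p-\operatorname{logit}p|\le\frac{4L+5\gamma}{r}\,\max\{1,|\operatorname{logit}p|\}.
$$

*Proof in Appendix A.*

**Properties of the world model.** For small $\delta$, Richens et al. obtain error $O(\delta/\sqrt n)+O(1/n)$. Part 1 replaces this by $O(\delta/n)+e^{-\Omega(n)}$, uniformly over stochastic environments.

Part 3 matters more for planning. Their general bound, $\sqrt{2p(1-p)/((n-1)(1-\delta))}$, exceeds $p$ itself once $p<1/n$. For fixed $\delta$, our relative error tends to zero whenever $\ln(1/p)=o(n)$.

Our second result shows that a model of this kind is all that an agent needs.

**Theorem 2.** Let $K=120|\mathbf S|^3|\mathbf A|^2$. Given a transition function $\hat P$ and a tolerance $0\le\epsilon\le1/(3|\mathbf S|^2|\mathbf A|)$, Algorithm 2 returns a deterministic goal-conditioned policy $\hat\pi$ such that

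$$
V_P^{\hat\pi}(\psi)\ge e^{-Kn\epsilon}\,V_P^*(\psi)
$$

for every $P$ with $d(P,\hat P)\le\epsilon$, every $n$, and every $\psi\in\boldsymbol\Psi_n$.

*Proof in Appendix B.*

The bound does not depend on the number of disjuncts in $\psi$, the time needed to achieve it, or the size of the transition probabilities. Combining the two theorems gives a guarantee for the model extracted from an agent.

**Corollary 1 (The extracted model suffices for planning).** In the setting of Theorem 1, let $p_{\min}$ be the least positive transition probability, and put

$$
\ell=\max\{1,\ln(1/p_{\min})\},\qquad \epsilon=2\ell(4L+5\gamma)/r .
$$

Suppose $\ell<3r/4$ and $\epsilon\le1/(3|\mathbf S|^2|\mathbf A|)$, as holds for all large $n$. Normalise the rows of the extracted model and run Algorithm 2 with tolerance $\epsilon$. For every $n'$, the resulting policy is $(\delta',n')$-bounded in $P$, where

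$$
\ln\frac1{1-\delta'}=2K\ell\,(4L+5\gamma)\,\frac{n'}{r}.
$$

Fix the environment and any target $\delta'>0$. An agent with any fixed failure rate $\delta<1$ then yields failure rate $\delta'$ up to depth $n'=\Omega(n)$. An optimal agent yields it up to depth $n'=e^{\Omega(n)}$.

The two theorems also determine the best possible extraction rate separately in each environment.

**Corollary 2 (The rate is optimal in every environment).** Let $P$ satisfy Assumption 1, let $p=P_{ss'}(a)\in(0,1)$, and fix $\delta\in(0,1)$. Consider the stochastic environments $Q$ satisfying Assumption 1 for which some policy is $(\delta,n)$-bounded in both $P$ and $Q$. Let $\Delta_n$ be the supremum of $|\operatorname{logit}Q_{ss'}(a)-\operatorname{logit}p|$ over these $Q$. Then

$$
\frac LK\le\liminf_{n\to\infty}n\Delta_n\le\limsup_{n\to\infty}n\Delta_n\le80L\max\{1,|\operatorname{logit}p|\}.
$$

*Both corollaries are proved in Appendix C.*

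A procedure that sees only the policy cannot distinguish two environments that share it. So there is no stochastic environment near which the rate $L/n$ can be improved. The upper bound also shows that the factor $n$ in Theorem 2 cannot be replaced by $o(n)$.

## 4 Discussion

**Agents and models are interchangeable.** In a fixed stochastic environment, a bounded agent yields a model, and the model yields a bounded agent. For fixed $\delta>0$ and large $n$, making this round trip at the same depth multiplies $L$ by a factor that depends on neither $n$ nor $\delta$. This gives a quantitative meaning to the equivalence proposed by Richens et al.

**A few goals imply general competence.** Richens et al. ask for sets of tasks whose mastery carries enough knowledge to generalise to other tasks. Our proof uses the regret bound only on the $O(n|\mathbf S|^2|\mathbf A|)$ goals that Algorithm 1 adaptively selects. By Corollary 1, the first actions on these goals suffice for all composite goals of comparable depth.

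**Rare events.** Additive bounds leave open that a capable agent ignores transitions of probability well below $1/n$. By Theorem 1, a possible transition in a stochastic environment can be missed by the extracted model only if it is exponentially rare in $n$.

**Limitations.** The goals used by Algorithm 1 have exponentially many disjuncts and very small success probabilities. Theorem 1 therefore relies on the multiplicative form of Definition 2. Our constants are large, and earlier bounds can be better at small $n$. The two sides of Corollary 2 differ by a factor of order $K\max\{1,|\operatorname{logit}p|\}$, and we prove no lower bound at $\delta=0$. Algorithm 2 is not claimed to be efficient. We treat only finite, fully observed environments.

## 5 Related work

**Extracting world models.** The framework, the repeated trials, and the use of the first action to select between two goals are due to Richens et al. (2025). Comparing a run of successes with a run of failures appears in their simplified algorithm. Cifuentes (2026) uses such comparisons to obtain error $O(\log n/n)$ from goals with only two disjuncts, a weaker competence assumption than ours. That paper also treats randomised agents and partial observability.

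Lu et al. (2026) obtain error $O(1/n)+O(\delta)$ from goals specific to one transition. Their lower bound concerns models that rationalise an agent which violates its regret bound in the true environment. In Corollary 2 the agent meets the bound in both environments, on all of $\boldsymbol\Psi_n$.

Nayebi (2026) studies average regret, and Khetarpal et al. (2026) study partial models. A recent preprint on partially observed environments (arXiv:2612.45693) uses finite-horizon goals whose two branches are reweighted by further observations, a device related to our Lemma 3. We do not compare rates with that setting.

**Simulation lemmas.** The classical bound of Kearns and Singh (2002) depends on a time horizon. Versions for temporal logic depend on a horizon (Fu and Topcu, 2014) or a recurrence time (Perez et al., 2024).

Solan (2003) and Chatterjee (2012) give horizon-free bounds under relative error, building on Freidlin and Wentzell (1984). Their exponent is proportional to the number of states. For a composite goal these include the states of its automaton, which can be exponentially many in $n$. We know of no earlier bound for these goals whose exponent is linear in depth alone. A Boolean analogue, which motivated Theorem 2, is that the average sensitivity of a formula in disjunctive normal form is controlled by the length of its terms, however many there are (Boppana, 1997).

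**Tools.** Lemma 3 uses von Neumann's (1951) method for obtaining fair bits from a biased coin. Algorithm 2 is standard robust planning (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wolff et al., 2012), and our contribution is its guarantee. The proof of that guarantee also uses policy mixtures from multi-objective reachability (Etessami et al., 2008), a weighted form of Khas'minskii's (1959) exponential-moment argument, and the splitting of a transition kernel (Nummelin, 1978).

## 6 Conclusion

A general agent in a stochastic environment encodes its transition probabilities with small relative error, and this is the accuracy needed to build a general agent. The two directions match in their dependence on depth and regret. It remains open to find the best dependence on $|\mathbf S|$ and $|\mathbf A|$, to decide whether the factor $\ln(1/p_{\min})$ in Corollary 1 can be avoided, and to prove a corresponding equivalence under partial observability.

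## A Proof of Theorem 1

### A.1 Overview

We ask the agent to choose between $k$ successes and $k$ failures of a transition. The ratio of their probabilities is $e^{k\operatorname{logit}p}$, so a slack of $e^{-L}$ in the choice costs only $L/k$ in log-odds.

To test a threshold other than zero, we weight the two choices by a known ratio. Any random transition supplies such weights, because outcome sequences with the same number of successes are equally likely. Their common probability is unknown, but it cancels in Definition 2.

### A.2 Proof

A *trial* of the transition $(s,a,s')$ consists of two sub-goals. The first is to reach the pair $(s,a)$ eventually. The second requires that the next state is $s'$ (outcome $1$), or that it is not $s'$ (outcome $0$).

An *option* is a list of $J$ transitions, with probabilities $p_1,\dots,p_J$, together with a nonempty set of words $W\subseteq\{0,1\}^J$. Its *weight* is

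$$
\sum_{w\in W}\prod_{i=1}^Jp_i^{w_i}(1-p_i)^{1-w_i}.
$$

Fix distinct actions $b_1,b_2$. The *bet* between two options has one disjunct for each $j\in\{1,2\}$ and each word $w$ of option $j$. This disjunct requires action $b_j$ now, followed by the trials of option $j$ with outcomes $w$. If both lists have length at most $J$, the depth is at most $2J+1$. The agent *picks* option 1 if its first action is $b_1$, and option 2 otherwise.

**Lemma 1.** In a bet of depth at most $n$, the option picked by a $(\delta,n)$-bounded agent has at least $e^{-L}$ times the weight of the other.

*Proof.* The trial times of an option are stopping times, strictly increasing while finite, and are the same for all its words. Given the past at the $i$th trial, the outcome is $1$ with probability $p_i$. Hence a policy that starts with $b_j$ succeeds with probability at most the weight of option $j$.

Equality holds if all trials take place almost surely. By Assumption 1, choosing uniformly random actions after the first ensures this. Any first action other than $b_1,b_2$ fails. The optimal value is therefore the larger weight. If it is zero there is nothing to prove, and otherwise the claim follows from Definition 2. ∎

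**Lemma 2.** In a stochastic environment, $Nm-1$ bets of depth $5$ find a transition whose probability $q$ lies in $(0,1)$.

*Proof.* To a transition of probability $p$, associate the option with two trials of it and the single word $10$. Its weight is $p(1-p)$. Go through the $Nm$ transitions, betting each against the one retained so far and retaining the one picked. By Lemma 1, a zero weight is never picked over a positive weight. So the last transition retained has positive weight. ∎

Call this the *reference transition*. Fix a target transition with probability $p$, and write $\lambda=\operatorname{logit}p$. For $x\in[-r,r]$ let $k(x)=\lfloor r/\max\{1,|x|\}\rfloor\ge1$.

**Lemma 3.** For each $x\in[-r,r]$ there is a bet of depth at most $n$, with options named *high* and *low*, such that

$$
\text{high is picked}\implies\lambda\ge x-\frac{L+\gamma}{k(x)},\qquad
\text{low is picked}\implies\lambda\le x+\frac{L+\gamma}{k(x)}.
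$$

*Proof.* Let $k=k(x)$ and $c=\lceil4^re^{-k|x|}\rceil$. Set $(c_1,c_2)=(c,4^r)$ if $x\ge0$, and $(c_1,c_2)=(4^r,c)$ otherwise. Since $4^re^{-k|x|}\ge(4/e)^r\ge1/\gamma$, rounding changes the logarithm by at most $\gamma$. Thus

$$
|\ln(c_2/c_1)-kx|\le\gamma. \tag{1}
$$

Both options consist of $4r$ trials of the reference transition followed by $k$ trials of the target. The depth is $2(4r+k)+1\le10r+1\le n$.

Each of the $4^r$ reference words in $\{01,10\}^{2r}$ has probability $G=(q(1-q))^{2r}>0$. The high option accepts $c_1$ of these words, each followed by $1^k$. The low option accepts $c_2$ of them, each followed by $0^k$. The weights are $Gc_1p^k$ and $Gc_2(1-p)^k$. Lemma 1 and (1) give the claim, including when $p\in\{0,1\}$. ∎

*Proof of Theorem 1.* If the agent picks low at $x=-r$, return $\hat p=0$. Otherwise, if it picks high at $x=r$, return $\hat p=1$. By Lemma 3 these rules return $p$ when $p\in\{0,1\}$, which proves part 2.

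Since $k(\pm r)=1$ and $L+\gamma\le r/4$, the first rule applies only if $\lambda\le-3r/4$, and the second only if $\lambda\ge3r/4$. In either case $|\hat p-p|\le e^{-3r/4}\le\gamma$, and the hypothesis of part 3 fails.

In the remaining case the agent picks high at $-r$ and low at $r$. Bisect the grid $4^{-r}\mathbb Z\cap[-r,r]$, keeping a high answer at the left endpoint and a low answer at the right. This does not require the answers to be monotone. After $O(r)$ bets we have adjacent points $x$ and $x'=x+4^{-r}$, with answers high and low. Return $\hat p=\sigma(x)$, where $\sigma(x)=1/(1+e^{-x})$.

Let $\eta=2(L+\gamma)/r\le1/2$. Since $k(x)\ge r/(2\max\{1,|x|\})$, Lemma 3 gives

$$
x-\eta\max\{1,|x|\}\le\lambda\le x'+\eta\max\{1,|x'|\}. \tag{2}
$$

If $x>\lambda$, then $x-\lambda\le\eta\max\{1,|\lambda|\}+\eta(x-\lambda)$, so $x-\lambda\le2\eta\max\{1,|\lambda|\}$. The same bound holds for $\lambda-x'$ if $\lambda>x'$. As $4^{-r}\le\gamma/r$,

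$$
|x-\lambda|\le2\eta\max\{1,|\lambda|\}+\gamma/r,
$$

which proves part 3.

For part 1, note that moving any $y$ by at most $\eta\max\{1,|y|\}$ changes $\sigma(y)$ by at most $\eta$. For $|y|\le1$ this follows from $\sigma'\le1/4$. For $|y|>1$, the derivative is at most $e^{-|y|/2}$ on the interval concerned, and $|y|e^{-|y|/2}<1$. Hence (2) gives

$$
|\hat p-p|\le\eta+4^{-r}\le(2L+3\gamma)/r\le2L/r+\gamma .
$$

The total number of bets is $O(rNm)$. ∎

### A.3 Deterministic environments

Let $J=\lfloor(n-1)/2\rfloor\ge1$. For each transition and each outcome $o$, offer a bet between $J$ consecutive outcomes $o$ and a single outcome $1-o$.

In a deterministic environment, Lemma 1 forces the agent to pick the run of length $J$ exactly when $o$ is the certain outcome. This recovers $P$ exactly. For a transition with $0<p<1$, the agent picks neither run once

$$
\max\{p,1-p\}^J<e^{-L}\min\{p,1-p\}.
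$$

So for fixed $P$ and $\delta$ and all large $n$, the policy itself reveals whether the environment is stochastic.

## B Proof of Theorem 2

### B.1 Overview

We use one published result.

**Fact 1** (Condon, 1992; see also Chatterjee, 2012, Theorem 1). In a finite turn-based zero-sum stochastic game with a reachability objective, both players have deterministic stationary strategies that are optimal against all history-dependent randomised strategies.

This includes finite Markov decision processes. It also covers terminal rewards in $[0,1]$, read as probabilities of a last move to the target.

Every composite goal is a reachability objective for a finite automaton. The automaton reads pairs and records, for each disjunct, whether it has failed, has been completed, or is waiting on a given sub-goal. In particular, $V_P^*(\psi)$ is attained by a deterministic policy.

Fix a transition function $R$ and $0\le\epsilon\le1/(3Nm)$. An *$\epsilon$-perturbation* $Q$ of $R$ chooses the law of the next state as a function of the whole history, subject to

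$$
e^{-\epsilon}R(y\mid z_t)\le Q(y\mid z_0,\dots,z_t)\le e^{\epsilon}R(y\mid z_t).
$$

The main step is the following bound.

**Proposition 1.** For every $\epsilon$-perturbation $Q$ of $R$ and every $\psi\in\boldsymbol\Psi_n$,

$$
V_Q^*(\psi)\ge e^{-60Nm^2n\epsilon}\,V_R^*(\psi).
$$

To prove it, we let an agent in $Q$ follow a virtual trajectory generated by an optimal policy in $R$. Occasionally the real environment departs from this trajectory. The agent then makes a detour back to the state it left and tries again.

While an Eventually sub-goal is pending, a detour is harmless if it uses only pairs already seen since the last checkpoint. The agent does not know which disjunct will succeed, so it does not know when that checkpoint was. It therefore imitates the most recent virtual excursion that began with the same transition. Such a detour is at most twice as likely to use a new pair as that excursion was. Since there are only $m$ pairs, the expected total risk between checkpoints is bounded, however long the wait.

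### B.2 Detours

**Lemma 4.** Let $y,s$ be states, and let $E_1\subset\dots\subset E_J$ be sets of pairs with $J\le m$. For a run started at $y$, let $B_j$ be the event that it never visits $s$, or uses a pair outside $E_j$ before first visiting $s$. (If $y=s$, this event is empty.) For every policy $\rho$ there is a randomised policy $\rho'$ such that

$$
\Pr\nolimits_Q^{\rho'}(B_j)\le2\Pr\nolimits_R^{\rho}(B_j)
$$

for all $j$ and all $\epsilon$-perturbations $Q$.

*Proof.* Augment the state with a *level*: the least $i$ such that $E_i$ contains all pairs used so far, or $J+1$ if there is none. Stop on reaching $s$. Then $B_j$ is avoided exactly when the run stops at a level at most $j$.

For each probability vector $\mu$, Fact 1 gives a deterministic stationary policy of the augmented process that minimises $\sum_j\mu_j\Pr_R(B_j)$. In particular it does at least as well as $\rho$. There are finitely many such policies. By the minimax theorem for matrix games, some mixture $\rho'$ of them satisfies $\Pr_R^{\rho'}(B_j)\le\Pr_R^\rho(B_j)$ for every $j$.

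It remains to prove $\Pr_Q(B_j)\le2\Pr_R(B_j)$ for a fixed $j$ and a fixed deterministic stationary policy. Let $b(x)$ be the probability of $B_j$ under $R$ from the augmented state $x$. It equals $1$ at level $J+1$, so it takes at most $Nm$ values in $(0,1)$.

Let $f$ be the concave piecewise linear function on $[0,1]$ with $f(0)=0$ and initial slope $1$, whose slope is multiplied by $e^{-2\epsilon}$ at each of these values. Then $f(v)\le v$ and $f(1)\ge e^{-2Nm\epsilon}\ge e^{-2/3}>1/2$.

Consider a step from a nonterminal state $x$ to $x'$. Under $R$, the increment $b(x')-b(x)$ has mean zero. If $b(x)\in\{0,1\}$, it is zero almost surely under both $R$ and $Q$. Otherwise, let $\alpha$ be the common $R$-expectation of its positive and negative parts, and let $\beta$ be the left slope of $f$ at $b(x)$. By concavity, given any history,

$$
\mathbb E_Q[f(b(x'))-f(b(x))]\le\beta e^{-2\epsilon}e^{\epsilon}\alpha-\beta e^{-\epsilon}\alpha=0 .
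$$

Thus $f(b(x_t))$ is a bounded supermartingale under $Q$.

The transitions possible under $Q$ are those possible under $R$, and their probabilities are bounded below. So a run that never stops almost surely enters the closed set of states from which $s$ is unreachable under this policy. There $b=1$. Hence $b(x_t)\to1$ almost surely on $B_j$, and

$$
f(1)\Pr\nolimits_Q(B_j)\le f(b(x_0))\le b(x_0).\qquad∎
$$

### B.3 Risk along the virtual trajectory

Fix $\psi\in\boldsymbol\Psi_n$ and a deterministic policy $\pi$ that is optimal for $\psi$ in $R$. Let $\tau=(z_0,z_1,\dots)$ be its trajectory in $R$, and let $\mathcal F_t$ be generated by $z_0,\dots,z_t$.

For $T\le u$, put $E(T,u)=\{z_T,\dots,z_u\}$. Let $B(T,u)$ be the event that, from time $u+1$ on, $\tau$ never visits $s_u$ or uses a pair outside $E(T,u)$ before doing so. Define

$$
\kappa(T,u)=\Pr(B(T,u)\mid\mathcal F_{u+1}).
$$

For fixed $u$, the sets $E(T,u)$ form a chain with at most $m$ distinct members. Apply Lemma 4 to this chain and to the continuation of $\pi$ from time $u+1$. We obtain an $\mathcal F_{u+1}$-measurable detour policy $\rho_u$, started at $s_{u+1}$, such that for every $\epsilon$-perturbation $Q$ and every $T\le u$,

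$$
\Pr\nolimits_Q^{\rho_u}\big(\text{fail to reach }s_u\text{ using only pairs in }E(T,u)\big)\le2\kappa(T,u). \tag{3}
$$

Let $u(t,y)$ be the last $u<t$ with $(s_u,s_{u+1})=(s_t,y)$, if there is one. For $T\le t$ define

$$
\bar\kappa(T,t,y)=\begin{cases}\kappa(T,u(t,y))&\text{if }u(t,y)\text{ exists and is at least }T,\\1&\text{otherwise,}\end{cases}
$$

and define the *risk*

$$
D(T,t)=\sum_yR(y\mid z_t)\,\bar\kappa(T,t,y).
$$

Both quantities are $\mathcal F_t$-measurable and lie in $[0,1]$. Also $\bar\kappa(T,T,y)=1$ for all $y$, so $D(T,T)=1$.

**Lemma 5.** For every state $s$ and all times $T\le T'$,

$$
\mathbb E\Big[\sum_{t\ge T':\,s_t=s}D(T,t)\;\Big|\;\mathcal F_{T'}\Big]\le N+m .
$$

*Proof.* Since $D(T,t)=\mathbb E[\bar\kappa(T,t,s_{t+1})\mid\mathcal F_t]$, we may replace each summand by $\bar\kappa(T,t,s_{t+1})$.

For each $y$, the first transition from $s$ to $y$ at or after time $T'$ contributes at most $1$. Each later one contributes $\kappa(T,u)$, where $u\ge T'$ is the time of the preceding transition from $s$ to $y$. No $u$ is used twice. By the definition of $\kappa$, the expectation is therefore at most

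$$
N+\mathbb E\big[\#\{u\ge T':s_u=s\text{ and }B(T,u)\text{ occurs}\}\mid\mathcal F_{T'}\big].
$$

If $s_u=s$ and $B(T,u)$ occurs, then either $u$ is the last visit to $s$, or $E(T,\cdot)$ grows before the next visit. The first happens at most once and the second at most $m-1$ times. ∎

For a sequential goal $\chi$ with finite checkpoints $t_0,\dots,t_k$, define its total risk by

$$
D_\chi=\sum_{i=1}^kD_i,\qquad D_i=\sum_{t_{i-1}\le t<t_i}D(t_{i-1},t).
$$

The goal may be very unlikely, so we need to control this risk relative to its optimal value.

**Lemma 6.** Let $\theta=1/(8Nm)$. For every sequential goal $\chi$ of depth $k$,

$$
\mathbb E\big[\mathbf 1\{\tau\models\chi\}\,e^{\theta D_\chi}\big]\le2^kV_R^*(\chi).
$$

*Proof.* Let $v_t$ be the largest probability with which $\chi$ can be achieved in $R$, given $z_0,\dots,z_t$. This is a nonnegative supermartingale, and $\mathbb Ev_0\le V_R^*(\chi)$. When $t_k<\infty$, we have $v_{t_k}=\mathbf 1\{\tau\models\chi\}$. By successive conditioning, it suffices to prove that on $\{t_{i-1}<\infty\}$,

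$$
\mathbb E\big[\mathbf 1\{t_i<\infty\}\,e^{\theta D_i}v_{t_i}\mid\mathcal F_{t_{i-1}}\big]\le2v_{t_{i-1}}. \tag{4}
$$

For Now, $D_i=0$. For Next, $D_i=1$ and $e^\theta\le2$. In both cases (4) follows from the supermartingale property.

For Eventually, condition on a history $z_0,\dots,z_T$ with $t_{i-1}=T$. We may assume $v_T>0$, so the earlier sub-goals have been met. We first claim that, for $t\ge T$ and on $\{t<t_i\}$,

$$
\mathbb E\Big[\sum_{t\le u<t_i}D(T,u)v_u\;\Big|\;\mathcal F_t\Big]\le2Nm\,v_t. \tag{5}
$$

Let $W(s)$ be the optimal value of $\langle\varphi_i,\dots,\varphi_k\rangle$ from initial state $s$, and let $u_s$ be the first visit to $s$ strictly after $t$. If $t<u<t_i$ and $s_u=s$, then $v_u\le W(s)$. Moreover

$$
W(s)\Pr(u_s<t_i\mid\mathcal F_t)\le v_t,
$$

because one could follow $\pi$ until arriving at $s$ and then act optimally for $\chi$.

By Lemma 5 applied at time $u_s$, the terms of (5) with $u>t$ and $s_u=s$ contribute at most

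$$
(N+m)\,W(s)\Pr(u_s<t_i\mid\mathcal F_t)\le(N+m)v_t .
$$

The term $u=t$ contributes at most $v_t$. Since $m\ge2N$, we have $1+N(N+m)\le2Nm$, which proves (5).

Now fix an integer $H\ge T$ and let $\nu=\min\{t_i,H\}$. For $t\ge T$, on $\{t\le\nu\}$, define

$$
X_t=v_\nu\exp\Big(\theta\sum_{t\le u<\nu}D(T,u)\Big).
$$

We show $\mathbb E[X_t\mid\mathcal F_t]\le2v_t$ by backward induction from $t=H$. This is immediate on $\{t=\nu\}$. On $\{t<\nu\}$, telescoping gives

$$
X_t=v_\nu+\sum_{t\le u<\nu}\big(e^{\theta D(T,u)}-1\big)X_{u+1}.
$$

On $\{u<\nu\}$, the induction hypothesis and the supermartingale property give $\mathbb E[X_{u+1}\mid\mathcal F_u]\le2v_u$. Using $e^x-1\le2x$ on $[0,1]$, and then (5),

$$
\mathbb E[X_t\mid\mathcal F_t]\le v_t+4\theta\,\mathbb E\Big[\sum_{t\le u<t_i}D(T,u)v_u\;\Big|\;\mathcal F_t\Big]\le(1+8\theta Nm)v_t=2v_t .
$$

Take $t=T$ and let $H\to\infty$. Fatou's lemma gives (4). ∎

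### B.4 Following the virtual trajectory

Order the disjuncts of $\psi$. On $\{\tau\models\psi\}$, let $D^*=D_\chi$ for the first disjunct $\chi$ that $\tau$ satisfies.

**Lemma 7.** For every $\epsilon$-perturbation $Q$,

$$
V_Q^*(\psi)\ge\mathbb E\big[\mathbf 1\{\tau\models\psi\}\,e^{-6\epsilon D^*}\big].
$$

*Proof.* Draw $\tau$, and build a real trajectory from it with independent extra randomness. At virtual time $t$, the real agent is in state $s_t$ and plays $a_t$. Call this an *attempt*, and write $Q(\cdot)$ for the law that $Q$ assigns to the next state after the current real history.

- With probability $e^{-\epsilon}$ the attempt is *clean*. The real state becomes $s_{t+1}$, and virtual time advances.
- For each $y$, with probability $Q(y)-e^{-\epsilon}R(y\mid z_t)$ the real state becomes $y$ and a *detour* begins. The agent follows $\rho_{u(t,y)}$, or an arbitrary fixed policy if $u(t,y)$ does not exist. Transitions during the detour are drawn from $Q$. On reaching $s_t$, the agent makes another attempt.

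*This defines a policy in $Q$.* Everything generated before virtual time advances to $t+1$ depends only on $z_0,\dots,z_t$ and the extra randomness. Given this information, $s_{t+1}$ still has law $R(\cdot\mid z_t)$. The state following an attempt therefore has law $e^{-\epsilon}R+(Q-e^{-\epsilon}R)=Q$, and the same holds during detours by construction. So the real trajectory has the law produced in $Q$ by the policy that draws each action from its conditional law given the real history.

*Safe detours preserve the goal.* Condition on a trajectory $\tau\models\psi$, with first satisfied disjunct $\chi$ and checkpoints $t_0,\dots,t_k$. For $t_{i-1}\le t<t_i$, call a detour at virtual time $t$ *safe* if $t>t_{i-1}$ and it reaches $s_t$ using only pairs in $E(t_{i-1},t)$.

Suppose all detours before virtual time $t_k$ are safe. Then no detour starts at a checkpoint before $t_k$, so Now and Next sub-goals are unaffected. If $\varphi_i$ uses Eventually, all pairs inserted while it is pending lie in $\{z_t:t_{i-1}\le t<t_i\}$, which is disjoint from $\mathbf g_i$. By induction on $i$, the $i$th real checkpoint is the moment at which virtual time reaches $t_i$. Hence the real trajectory satisfies $\chi$.

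*Unsafe detours are unlikely.* Let $T=t_{i-1}\le t<t_i$. Given the real past, a detour starting from $y$ at virtual time $t$ is unsafe with probability at most $2\bar\kappa(T,t,y)$. This is trivial when $\bar\kappa=1$. Otherwise $T\le u(t,y)<t$, and it follows from (3) and $E(T,u(t,y))\subseteq E(T,t)$.

Since $Q(y)-e^{-\epsilon}R(y\mid z_t)\le(e^\epsilon-e^{-\epsilon})R(y\mid z_t)$, each attempt causes an unsafe detour with probability at most $2(e^\epsilon-e^{-\epsilon})D(T,t)$. The expected number of attempts at virtual time $t$ is at most $e^\epsilon$. Given the real past, this virtual step is therefore completed with only safe detours with probability at least

$$
1-2(e^{2\epsilon}-1)D(T,t)\ge e^{-6\epsilon D(T,t)}.
$$

For the last inequality, $\epsilon\le1/24$ gives $2(e^{2\epsilon}-1)\le4.5\epsilon\le1/5$, and $1-x\ge e^{-5x/4}$ on $[0,1/5]$. Multiply over $t<t_k$ and average over $\tau$. ∎

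### B.5 Completing the proof

*Proof of Proposition 1.* Let $V=V_R^*(\psi)=\Pr(\tau\models\psi)$. We may assume $V>0$.

There are $3\cdot2^m$ sub-goals, so $\psi$ has at most $(3\cdot2^m+1)^n\le2^{(m+2)n}$ distinct disjuncts. Each has optimal value at most $V$. Summing Lemma 6 over them and dividing by $V$ gives

$$
\mathbb E[e^{\theta D^*}\mid\tau\models\psi]\le2^{(m+3)n}.
$$

By Jensen's inequality and $m\ge4$,

$$
\mathbb E[D^*\mid\tau\models\psi]\le8Nm(m+3)n\ln2\le10Nm^2n .
$$

Lemma 7 and a second use of Jensen's inequality give $V_Q^*(\psi)\ge Ve^{-60Nm^2n\epsilon}$. ∎

*Proof of Theorem 2.* For each pair $z$, the distributions lying entrywise between $e^{-\epsilon}\hat P(\cdot\mid z)$ and $e^\epsilon\hat P(\cdot\mid z)$ form a nonempty polytope. Given $\psi$, consider the following game on the product of $\mathbf S$ with the automaton of $\psi$. The agent chooses an action, an adversary chooses a vertex of the corresponding polytope, and the next state is drawn from that vertex. The agent wins if $\psi$ is achieved.

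Let $U$ be the value of this finite game, and let $\hat\pi(\cdot\,;\psi)$ be the agent's optimal deterministic strategy from Fact 1.

The adversary's optimal strategy defines an $\epsilon$-perturbation $Q$ of $\hat P$ with $U=V_Q^*(\psi)$. Since $K=120Nm^2$, Proposition 1 gives $U\ge e^{-Kn\epsilon/2}V_{\hat P}^*(\psi)$.

Now let $d(P,\hat P)\le\epsilon$. Each row of $P$ is a mixture of vertices, so $P$ is a randomised strategy of the adversary, and $V_P^{\hat\pi}(\psi)\ge U$. Also $\hat P$ is an $\epsilon$-perturbation of $P$, so Proposition 1 gives $V_{\hat P}^*(\psi)\ge e^{-Kn\epsilon/2}V_P^*(\psi)$. These three inequalities prove the theorem. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* If a transition probability $p$ lies in $(0,1)$, then both $p$ and $1-p$ are at least $p_{\min}$. So $|\operatorname{logit}p|\le\ell<3r/4$. The function $\ln\sigma$ is $1$-Lipschitz, so part 3 of Theorem 1 gives $|\ln(\hat p/p)|\le\epsilon/2$. The other entries are exact by part 2.

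Each estimated row therefore has sum in $[e^{-\epsilon/2},e^{\epsilon/2}]$. After normalisation, $d(P,\hat P)\le\epsilon$. Apply Theorem 2 at depth $n'$. ∎

*Proof of Corollary 2.* For the lower bound, let $\epsilon=L/(Kn)$, which is at most $1/(3Nm)$ for large $n$. Obtain $Q$ from $P$ by multiplying $p$ by $e^\epsilon$ and normalising its row. Then $Q$ has the same possible transitions as $P$, $d(P,Q)\le\epsilon$, and $\operatorname{logit}Q_{ss'}(a)=\operatorname{logit}p+\epsilon$. Theorem 2 with $\hat P=P$ gives one policy that is $(\delta,n)$-bounded in both. Hence $\Delta_n\ge L/(Kn)$.

For the upper bound, let $Q$ be any environment in the definition of $\Delta_n$, and put $q=Q_{ss'}(a)$. On the shared policy, Algorithm 1 returns one estimate that is valid for both $p$ and $q$. Part 1 of Theorem 1 gives $|p-q|\le4L/r+2\gamma$, which tends to zero uniformly in $Q$. For large $n$, part 3 therefore applies to both, and

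$$
|\operatorname{logit}q-\operatorname{logit}p|\le\frac{2(4L+5\gamma)}r\big(\max\{1,|\operatorname{logit}p|\}+o(1)\big).
$$

The claim follows because $n/r\to10$ and $\gamma\to0$. ∎

## D Algorithms

**Algorithm 1: Extract a world model.** The inputs are a policy $\pi$ and a depth $n$.

1. Set $r=\lfloor(n-1)/10\rfloor$ and find a reference transition as in Lemma 2.
2. For each transition, query the bets of Lemma 3.
   - If the answer at $-r$ is low, return $0$.
   - Otherwise, if the answer at $r$ is high, return $1$.
   - Otherwise, bisect $4^{-r}\mathbb Z\cap[-r,r]$ to find adjacent points $x<x'$ with answers high and low, and return $\sigma(x)$.

**Algorithm 2: Plan with a world model.** The inputs are a transition function $\hat P$, a tolerance $\epsilon$ and a goal $\psi$.

1. Form the product of $\mathbf S$ with the automaton of $\psi$.
2. Solve the reachability game in which an adversary chooses each next-state distribution within a factor $e^{\pm\epsilon}$ of $\hat P$.
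3. Return an optimal deterministic strategy for the agent.
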